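\documentclass[journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\F}{\mathbb{F}}
\newcommand{\RN}{\mathrm{RN}}
\newcommand{\RZ}{\mathrm{RZ}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\RU}{\mathrm{RU}}
\newcommand{\flr}{\mathrm{flr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Monotonicity Thresholds for Multi-Term Floating-Point Adders with Limited-Precision Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A common type of multi-term floating-point adder rounds its $n$ addends to a grid that lies $g\ge0$ bits below the last place of the largest addend, adds them exactly, and rounds the total. For a model without extra bits and for particular standard rounding modes, Mikaitis proved that the result is non-monotonic when $n\ge4$. We find the exact threshold for every $g$, allowing any rule that moves an addend to a neighbouring grid point and depends only on that addend, its position, and the largest magnitude. In binary arithmetic of precision $p\ge2$, without overflow or underflow, a monotonic adder of this type whose result is independent of the order of the addends exists if and only if $n\le2^g+2$. If the result may depend on the order, one exists if and only if $n\le\max(3,2^{g+1})$. We also determine the threshold for each pair of the four standard rounding modes. We then show that one bit of sign information removes the obstruction. Rounding all the addends upward when some addend of largest exponent is positive, and downward otherwise, gives an adder that is monotonic and order-independent for every $n$, with no increase in accumulator width.
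\end{abstract}}

\begin{document}
\maketitle

\section{Introduction}

For vectors $x$ and $y$ of length $n$, write $x\le y$ if $x_i\le y_i$ for every $i$. A function $S$ is \emph{monotonic} if $x\le y$ implies $S(x)\le S(y)$. It is \emph{order-independent} if permuting its arguments never changes its value. The exact sum $x_1+\cdots+x_n$ has both properties. A fixed sequence of IEEE~754 additions~\cite{ieee} keeps the first and loses the second.

Matrix multiplication hardware often proceeds differently, in three steps.
\begin{enumerate}
\item Find the largest exponent of the addends.
\item Align all the significands to that exponent, keeping the $p$ bits of the format and $g$ extra bits.
\item Add the aligned values exactly, then normalize and round once.
\end{enumerate}
Such an adder is order-independent, but it need not be monotonic. When the largest addend rises to a power of two, every other addend loses a bit in step~2, and these losses can outweigh the rise.

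Fasi, Higham, Mikaitis, and Pranesh~\cite{fhmp} observed this effect on NVIDIA tensor cores. Mikaitis~\cite{mik} analysed it in a model with no extra bits. His main theorem~\cite[Thm.~3.3]{mik} says that sums of $n\ge4$ terms are non-monotonic under rounding to nearest, rounding toward zero, rounding down with positive addends, and rounding up with negative addends.

That theorem leaves a designer with three questions. How many extra bits restore monotonicity? Can a better rounding rule take their place? Can an order-independent adder with a fixed alignment width be monotonic for all $n$? We answer all three, for binary arithmetic without overflow or underflow.

\subsection{An example for current hardware}

In the published model of the NVIDIA H100~\cite{km}, sixteen products of binary16 numbers are added to a binary32 input with $p=24$ and $g=2$, and both roundings are truncations. Let the nonzero products be $3,3,3,1,1,1$.

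If the binary32 input is $2^{26}-4$, nothing is lost in the alignment and the result is $2^{26}+8$. If it is raised to $2^{26}$, the products are truncated to $2,2,2,0,0,0$, and their total $2^{26}+6$ is truncated to $2^{26}$.

This example has seven nonzero addends. Theorem~\ref{thm:modes} shows that a truncating adder with $g=2$ is monotonic for six normalized addends. Theorem~\ref{thm:main} shows that no other rounding rule in our model, applied alike to all the addends, can handle seven.

\subsection{Multi-term addition in the literature}

We use the classification of~\cite{mik}.

\subsubsection{Classes I--III}
Class~I adders use a long exact accumulator, as advocated by Kulisch~\cite{kul}. Class~II adders, such as that of Tenca~\cite{ten}, obtain the correctly rounded sum by other means. Class~III adders reproduce a sequence of two-term IEEE~754 additions. All three classes are monotonic~\cite[Sec.~2]{mik}.

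\subsubsection{Class IV}
These adders align in limited precision, as above. Their order independence has the same origin as that of the reproducible summation of Demmel and Nguyen~\cite{dn}: the addends are first rounded to a common grid. Two ways to make them monotonic are suggested in~\cite[Sec.~5.2]{mik}, namely normalizing every partial sum and masking low-order bits after carries. It is noted there that the second might cost as much as a Class~I or~II design.

Later work has established how particular devices compute. Valpey et al.~\cite{val} formalize three generations of tensor cores in SMT. Khattak and Mikaitis~\cite{km} give bit-accurate models of NVIDIA GPUs, Khattak, Mikaitis, and Graziani~\cite{kmg} of AMD GPUs, and Wang et al.~\cite{wang} of Google TPUs and AWS Trainium3. We know of no earlier exact threshold for general $g$, impossibility result for arbitrary alignment rules, or order-independent Class~IV adder that is monotonic on signed inputs for all $n$.

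Two ideas below come from earlier work. Moving the largest addend across a power of two is the device of~\cite{fhmp,mik}. The remark that upward rounding escapes this example when the addends are positive appears in the proof of~\cite[Thm.~3.2]{mik}, and it is the starting point for Section~\ref{sec:sign}.

\subsection{Commercial hardware}

Table~\ref{tab:hw} applies Theorem~\ref{thm:modes} to published parameters. Each NVIDIA unit listed exceeds its threshold. These units do not normalize products before alignment, but this does not affect the counterexamples in Section~\ref{sec:examples}. The eight-term bfloat16 adder in the TPU~v7 model of~\cite{wang} aligns normalized products and lies below its threshold. It is therefore a Class~IV adder that is monotonic, overflow and underflow aside.

\begin{table}[t]
\centering
\caption{Adders with truncating alignment and binary32 output ($p=24$), with parameters from~\cite{fhmp,km,wang}. The last column is the largest $n$ for which such an adder is monotonic.}
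\label{tab:hw}
\begin{tabular}{llcccc}
\toprule
Device & Input & $n$ & $g$ & Final & Limit\\
\midrule
V100 & binary16 & 5 & 0 & RZ & 3\\
A100 & binary16 & 9 & 1 & RZ & 4\\
A100 & TensorFloat-32 & 5 & 1 & RZ & 4\\
H100 & binary16 & 17 & 2 & RZ & 6\\
TPU v7 & bfloat16 & 8 & 4 & RN & 17\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}

The first three results concern alignment rules that move each addend to a neighbouring grid point and see only the addend, its position, and the largest magnitude.
\begin{enumerate}
\item A monotonic order-independent adder exists exactly when $n\le2^g+2$. Without order independence, the condition is $n\le\max(3,2^{g+1})$ (Theorem~\ref{thm:main}). For $g=0$ this gives the bound $n\ge4$ of~\cite{mik}, now for every such rule.
\item We find the exact threshold for each standard alignment mode and final rounding mode (Theorem~\ref{thm:modes}).
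\item For $n\ge2^{g+1}+\lceil g/p\rceil+7$, no useful post-processing of the aligned sum and the largest magnitude restores monotonicity (Theorem~\ref{thm:output}).
\item If the rule may also see the signs of the addends of largest exponent, there is a monotonic order-independent adder for every $n$ and $g$. For $p\ge3$ and $n\ge2^g+8$ we determine all the monotonic adders in the sign-aware class defined in Section~\ref{sec:sign} (Theorem~\ref{thm:sign}).
\item In the sequential model of~\cite{mik} itself, with rounding to nearest and $p\ge4$, non-monotonicity already occurs for $n=3$, even after the final rounding (Theorem~\ref{thm:flr}).
\end{enumerate}

\section{Background}

\subsection{Floating-point representation}

Fix a precision $p\ge2$ and let
\[
\F=\{m2^k : m,k\in\mathbb{Z},\ |m|<2^p\}.
\]
The exponent range is unbounded, so neither overflow nor underflow occurs. The exponent of $t\ne0$ is $E(t)=\lfloor\log_2|t|\rfloor$. For a nonzero vector $x\in\F^n$ put
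\[
M(x)=\max_i|x_i|,\qquad e(x)=E(M(x)).
\]

\subsection{Rounding}

The \emph{standard modes} are rounding to nearest with ties to even (RN), toward zero (RZ), down (RD), and up (RU). Without a subscript they round to $\F$. With a subscript $\delta$, always a power of two, they round to the grid $\delta\mathbb{Z}$. All these maps are nondecreasing. If $\delta\le\delta'$, the grids are nested, so
\begin{equation}\label{eq:nest}
\RD_{\delta'}(t)\le\RD_\delta(t)\le t\le\RU_\delta(t)\le\RU_{\delta'}(t).
\end{equation}

A map $q$ is \emph{faithful} to the grid $\delta\mathbb{Z}$ if $q(t)\in\{\RD_\delta(t),\RU_\delta(t)\}$ for every $t$ in its domain. Such a map fixes the grid points, but it need not be monotonic or symmetric. It sends $\F$ into $\F$, because a number $t\in\F$ that is off the grid satisfies $|t|<2^{p-1}\delta$.

\section{Results}

\subsection{A model of alignment in limited precision}

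Fix an integer $g\ge0$ and put $\delta_e=2^{e-p+1-g}$.

\begin{definition}\label{def:adder}
An $n$-term \emph{magnitude-aligned adder} with $g$ extra bits is a map $S(x)=R(T(x))$ on $\F^n$, where $T(0)=0$ and
\begin{equation}\label{eq:T}
T(x)=\sum_{i=1}^n q_{i,M(x)}(x_i)\qquad(x\ne0).
\end{equation}
Each \emph{alignment rule} $q_{i,M}$ is an arbitrary map on $\F\cap[-M,M]$ that is faithful to $\delta_{E(M)}\mathbb{Z}$. The \emph{final rounding} $R$ is an arbitrary nondecreasing real function that fixes every element of $\F$.
\end{definition}

Thus $R$ may round to $\F$, round to a wider format, or be the identity. Since $g\ge0$, addends of largest exponent lie on the grid and are not changed. The \emph{mirror image} of $S$ is the adder $x\mapsto-S(-x)$. It is monotonic exactly when $S$ is. Mirroring exchanges RD and RU and preserves RN and RZ.

Throughout the paper we write
\[
G=2^g,\quad b=2^{p+g},\quad a=b-G,\quad c=b+2G,
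\]
so that $a<b<c$ are consecutive elements of $\F$. We use the following fact repeatedly.
\begin{quote}
If $M(x)=a$, the grid is $\mathbb{Z}$ and integer addends are unchanged. If $M(x)=b$, the grid is $2\mathbb{Z}$, even integers are unchanged, and odd integers move by $\pm1$.
\end{quote}
Entries of a vector that are not mentioned are zero. Each counterexample below therefore applies to all larger $n$.

One family of inputs occurs several times. Let $u_{N,j}$ consist of $j$ threes and $N-j$ ones. If the alignment at $M=b$ sends $1$ to $0$ and $3$ to $2$, then
\begin{equation}\label{eq:family}
\begin{aligned}
T(a,u_{N,j})&=b+2j+N-G,\\
T(b,u_{N,j})&=b+2j.
\end{aligned}
\end{equation}

\subsection{Monotonicity with the standard modes}

In this subsection each position is aligned with a fixed standard mode. Let $x\le y$. If $x=0$ or $y=0$, then $T(x)\le0\le T(y)$. If $e(x)=e(y)$, both vectors are rounded by the same nondecreasing maps, and again $T(x)\le T(y)$. If $e(x)>e(y)$, we may pass to the mirror image and the pair $-y\le-x$. It is therefore enough to study $e(x)<e(y)$.

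\begin{lemma}\label{lem:drop}
Let $x\le y$ be nonzero, with $e(x)<e(y)$, and put $\delta=\delta_{e(x)}$. Choose $k$ with $|y_k|=M(y)$. Call a position $i\ne k$ \emph{losing} if its mode rounds $x_i$ to a smaller value on the grid of $y$ than on the grid of $x$. Then $y_k\ge b\delta$. If the number $L$ of losing positions is at most $b/2$, then
\[
T(x)-T(y)\le(L-G)\delta.
\]
\end{lemma}

\begin{proof}
Scale by a power of two so that $\delta=1$, and let $D\ge2$ be the spacing of the grid of $y$. Then $|x_k|\le a$ and $|y_k|\ge Db/2\ge b$. Since $y_k\ge x_k>-b$, we have $y_k\ge Db/2$. So position $k$ contributes at most $a$ to $T(x)$ and at least $Db/2$ to $T(y)$.

For $i\ne k$, let $f_i$ and $h_i$ be the roundings of $x_i$ to $\mathbb{Z}$ and to $D\mathbb{Z}$. With RZ, RD, or RU, they lie on the same side of $x_i$, at distance less than $D$ from it. With RN, $|f_i-h_i|\le(D+1)/2<D$. In either case the integer $f_i-h_i$ is at most $D-1$, and it is positive only in losing positions. Position $i$ contributes at least $h_i$ to $T(y)$, because $y_i\ge x_i$. Hence
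\begin{align*}
T(x)-T(y)&\le L(D-1)+a-Db/2\\
&=(L-G)-(D-2)(b/2-L),
\end{align*}
which is at most $L-G$.
\end{proof}

\begin{theorem}\label{thm:modes}
Let all positions use the same standard mode $A$, and let $R$ be a standard mode or the identity.
\begin{enumerate}
\item[(i)] If $A=R=\RZ$, the adder is monotonic if and only if $n\le2^g+2$. In every other case it is monotonic if and only if $n\le2^g+1$.
\item[(ii)] Restrict the addends to be nonnegative, and assume $p\ge4$ if $A=\RN$. For $A=\RU$ the adder is monotonic for all $n$. For $A\ne\RU$ it is monotonic if and only if $n\le2^g+2$ when $R\in\{\RZ,\RD\}$, and if and only if $n\le2^g+1$ for the other choices of $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} If $n\le G+1$, then $L\le G$ and Lemma~\ref{lem:drop} shows that $T$ is monotonic. For nonzero vectors with $0\le x\le y$ we always have $e(x)\le e(y)$, so no mirroring is needed in (ii). If $A=\RU$, then $L=0$ by~\eqref{eq:nest}, which proves the first claim of (ii).

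Let $n=G+2$, and suppose that $e(x)<e(y)$ and $T(x)>T(y)$. The lemma applies because $G+1\le b/2$. Both sums are multiples of $\delta$, so $L=G+1$ and $T(x)=T(y)+\delta$.

In case (ii) we have $y\ge0$. This also holds in case (i) when $A=\RZ$: every $i\ne k$ is losing, and only a positive addend can lose under RZ. Thus $T(y)\ge y_k\ge b\delta$. Now $T(y)$ is a multiple of $2\delta$, and so is every element of $\F$ that is at least $b\delta$. The interval $(T(y),T(y)+\delta]$ therefore contains no element of $\F$, and $S(x)=S(y)$ for $R\in\{\RZ,\RD\}$. The adder with $A=R=\RZ$ is its own mirror image, so sufficiency is proved.

\emph{Necessity in (ii).} Equation~\eqref{eq:family} holds for $A\in\{\RZ,\RD\}$. It also holds for $A=\RN$ if each three is replaced by $11/4$, which is in $\F$ for $p\ge4$ and rounds to $3$ on $\mathbb{Z}$ and to $2$ on $2\mathbb{Z}$. The following choices give $S(a,u_{N,j})>S(b,u_{N,j})$ with $n=N+1$.
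\begin{center}
\small
\begin{tabular}{lcccc}
\toprule
$R$ & $N$ & $j$ & $S(a,\cdot)$ & $S(b,\cdot)$\\
\midrule
identity & $G+1$ & $0$ & $b+1$ & $b$\\
RU & $G+1$ & $0$ & $c$ & $b$\\
RN, $g\ge1$ & $G+1$ & $G/2$ & $c$ & $b$\\
RN, $g=0$ & $2$ & $1$ & $b+4$ & $b+2$\\
RZ, RD & $G+2$ & $G-1$ & $c$ & $b$\\
\bottomrule
\end{tabular}
\end{center}

\emph{Necessity in (i).} For $A=\RZ$ the table suffices, except that for $R=\RD$ we take the mirror image of the example for $R=\RU$.

For $A\in\{\RD,\RN\}$, let $m=2^p-1$, so that $a=Gm$. Let $u$ consist of $G+1$ copies of $-m$. Both modes round $-m$ to $-2^p$ on $2\mathbb{Z}$, so
\[
T(a,u)=-m>-2^p=T(b,u).
\]
Both values lie in $\F$, and the decrease survives any $R$. The case $A=\RU$ follows by mirroring.
\end{proof}

The lemma also measures the failure. For $G+2\le n\le b/2+1$, the decrease of $T$ is at most $n-1-G$ units of the finer of the two grids. Equation~\eqref{eq:family} with $j=0$ attains this bound for $A\ne\RU$, and mirroring covers $A=\RU$.

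\subsection{Monotonicity with arbitrary alignment rules}

We now allow all the rules of Definition~\ref{def:adder}, and write $r_i=q_{i,b}$. The examples above exploit small positive addends that are rounded down. Rounding them up fails as well, once the largest addend is negative.

\begin{lemma}\label{lem:up}
Let $n\ge G+3$ and $t\in\{1,3\}$. If $r_i(t)=t+1$ in at least $G+1$ positions, the adder is not monotonic.
\end{lemma}

\begin{proof}
Put $t$ in $G+1$ such positions. In another position put $z=a-Gt=G(2^p-1-t)$, which is an even element of $\F$ with $0\le z<a$. In one more position put $-b$ or $-a$. With $-b$,
\[
T=-b+z+(G+1)(t+1)=t+1.
\]
With the larger value $-a$,
\[
T=-a+z+(G+1)t=t.
\]
Since $R$ fixes $t$ and $t+1$, the result decreases.
\end{proof}

\begin{theorem}\label{thm:main}
Let $p\ge2$ and $g\ge0$, and consider $n$-term magnitude-aligned adders with $g$ extra bits.
\begin{enumerate}
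\item[(i)] A monotonic order-independent adder exists if and only if $n\le2^g+2$.
\item[(ii)] A monotonic adder exists if and only if $n\le\max(3,2^{g+1})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $n\le G+2$, take $A=R=\RZ$ in Theorem~\ref{thm:modes}.

Now let $n\ge G+3$, and suppose that $S$ is monotonic and order-independent. Placing $t\in\{1,3\}$ in position $i$, and $b$ and $-b$ in two other positions, gives the result $r_i(t)$. Hence $r_i(t)$ does not depend on $i$. By Lemma~\ref{lem:up}, $r_i(1)=0$ and $r_i(3)=2$ for all $i$. Equation~\eqref{eq:family} with $N=G+2$ and monotonicity now give
\[
R(b+2j+2)\le R(b+2j),\qquad 0\le j<G.
\]
Chaining these inequalities gives $c=R(c)\le R(b)=b$, a contradiction.

(ii) Part (i) supplies an adder for $n\le3$. For $n\le2G$, use RD in $\lceil n/2\rceil$ positions and RU in the others. A position that uses RU is never losing, so $L\le G$ both for this adder and for its mirror image. By Lemma~\ref{lem:drop} it is monotonic.

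For the converse, suppose that $S$ is monotonic. First let $g=0$ and $n\ge4$. By Lemma~\ref{lem:up}, at most one position has $r_i(1)=2$, so three positions have $r_i(1)=0$. Put ones there, and raise a fourth entry from $a$ to $b$. The result falls from $a+3=c$ to $b$, a contradiction.

Next let $g\ge1$ and $n\ge2G+1$, so that $n\ge G+3$. By Lemma~\ref{lem:up}, at most $G$ positions have $r_i(1)=2$, so $G+1$ positions have $r_i(1)=0$. Put ones there, and put the even number $-a$ in another position. Raising one more entry from $a$ to $b$ takes $T$ from $G+1$ to $G$. If $g=1$, these values are $3$ and $2$. If $g\ge2$, then $n\ge G+4$, and a further entry $-G$ turns them into $1$ and $0$. In both cases $R$ fixes the two values, so $S$ decreases, a contradiction.
\end{proof}

\begin{corollary}\label{cor:bits}
Let $n\ge4$. The least number of extra bits in a monotonic magnitude-aligned adder is $\lceil\log_2(n-2)\rceil$ if order independence is required, and $\lceil\log_2n\rceil-1$ if it is not.
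\end{corollary}

\begin{proof}
Solve the inequalities of Theorem~\ref{thm:main} for $g$.
\end{proof}

\subsection{Impact of the output stage}

One might try to compensate for the lost bits after the addition, for example by adding an exponent-dependent constant or by rounding to a much narrower format. The next theorem covers every function of the aligned sum and the largest magnitude.

\begin{theorem}\label{thm:output}
Let $T$ be as in~\eqref{eq:T}, and let $S(x)=\Phi(M(x),T(x))$ for $x\ne0$, where $\Phi$ is any real function. If $n\ge2^{g+1}+\lceil g/p\rceil+7$ and $S$ is monotonic, then $S(t,0,\dots,0)$ does not depend on $t$.
\end{theorem}

\begin{proof}
Reserve position~1 for the largest addend. Call $2G+2$ other positions \emph{active}, and another $4+\lceil g/p\rceil$ positions \emph{spare}.

Any even integer $z$ with $|z|\le2b$ can be stored in the spare positions as a sum of even elements of $\F$ of magnitude at most $b/2$. If $|z|=2b$, use four copies of $\pm b/2$. Otherwise use at most three copies, and split the at most $p+g-2$ significant bits of the remainder into blocks of $p$ bits. These entries are unchanged by alignment at $M=a$ and at $M=b$.

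Let $k_+$ active positions have $r_i(1)=2$ and let $k_-$ have $r_i(1)=0$, so that $k_++k_-=2G+2$. Fix an even integer $t$ with $-b\le t\le b-2$, and put $s=t-G+k_-$. Define two settings of positions $2,\dots,n$.
\begin{itemize}
\item In $u$, the $k_+$ positions hold ones and the spare positions store $t+2+b-2k_+$.
\item In $v$, the $k_-$ positions hold ones and the spare positions store $t-b$.
\end{itemize}
Both stored numbers lie in $[-2b,2b]$, because $4G\le b$. Direct calculation gives
\begin{gather*}
T(-b,u)=t+2,\qquad T(b,v)=t,\\
T(-a,u)=t+2+G-k_+=s=T(a,v).
\end{gather*}
Monotonicity, applied to $(-b,u)\le(-a,u)$ and to $(a,v)\le(b,v)$, yields
\[
\Phi(b,t+2)\le\Phi(a,s)\le\Phi(b,t).
\]
Chaining over $t$ gives $\Phi(b,b)\le\Phi(b,-b)$, that is, $S(b,0,\dots,0)\le S(-b,0,\dots,0)$. So $S(\cdot,0,\dots,0)$ is constant on $\F\cap[-b,b]$. The map $x\mapsto S(2^kx)$ satisfies the same hypotheses for every integer $k$, which completes the proof.
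\end{proof}

\subsection{Impact of the sign of the largest addend}\label{sec:sign}

Theorem~\ref{thm:main} allows the alignment to know every bit of the largest magnitude. We now show that the missing information is the sign.

Let $e^+(x)$ be the largest exponent of a positive addend and $e^-(x)$ that of a negative addend, with value $-\infty$ if there is none. A \emph{sign-aware adder} has three rules $q_e^+$, $q_e^-$, and $q_e^0$ for each integer $e$. They are defined for $t\in\F$ with $|t|<2^{e+1}$ and are faithful to $\delta_e\mathbb{Z}$. For $x\ne0$ and $e=e(x)$, all the addends are aligned by
\[
\rho_x=\begin{cases}
q_e^+ &\text{if } e^+(x)>e^-(x),\\
q_e^- &\text{if } e^+(x)<e^-(x),\\
q_e^0 &\text{if } e^+(x)=e^-(x).
\end{cases}
\]
We set $T(x)=\sum_i\rho_x(x_i)$, $T(0)=0$, and $S=R\circ T$, with $R$ as before. Every such adder is order-independent. We call it \emph{sign-directed} if, for every $e$,
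\[
q_e^+=\RU_{\delta_e},\quad q_e^-=\RD_{\delta_e},\quad q_e^0\text{ is nondecreasing}.
\]

\begin{theorem}\label{thm:sign}
Let $g\ge0$.
\begin{enumerate}
\item[(i)] A sign-directed adder is monotonic for every $n$.
\item[(ii)] If $p\ge3$ and $n\ge2^g+8$, every monotonic sign-aware adder is sign-directed.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x\le y$. If either vector is zero, then $T(x)\le0\le T(y)$. Otherwise write $\alpha=e^+(x)$, $\beta=e^-(x)$, $\alpha'=e^+(y)$, and $\beta'=e^-(y)$. From $x\le y$ we get
\begin{equation}\label{eq:exps}
\alpha\le\alpha',\qquad \beta\ge\beta'.
\end{equation}
We show that $\rho_x(x_i)\le\rho_y(y_i)$ for every $i$, using~\eqref{eq:nest}. There are four cases.
\begin{enumerate}
\item If $\alpha<\beta$ and $\alpha'>\beta'$, then
\[
\rho_x(x_i)\le x_i\le y_i\le\rho_y(y_i).
\]
\item If $\alpha\ge\beta$ and $\alpha'>\beta'$, then
\[
\rho_x(x_i)\le\RU_{\delta_\alpha}(x_i)\le\RU_{\delta_{\alpha'}}(y_i)=\rho_y(y_i).
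\]
\item If $\alpha<\beta$ and $\alpha'\le\beta'$, then
\[
\rho_x(x_i)=\RD_{\delta_\beta}(x_i)\le\RD_{\delta_{\beta'}}(y_i)\le\rho_y(y_i).
\]
\item If $\alpha\ge\beta$ and $\alpha'\le\beta'$, then~\eqref{eq:exps} forces all four exponents to be equal. So $\rho_x=\rho_y=q_\alpha^0$, which is nondecreasing.
\end{enumerate}
Summing over $i$ and applying $R$ gives $S(x)\le S(y)$.

(ii) Let $S$ be monotonic, and suppose that $q_e^+(t)\ne\RU_{\delta_e}(t)$ for some $t$ and $e$. Then $t\ne0$. For this $t$, choose the least such $e\ge E(t)$. Since $t$ is a multiple of $\delta_{E(t)}$, we have $e>E(t)$. Scale so that $\delta_e=2$.

Now $t$ is not an even integer, so $|t|\le2^p-1$. Put
\[
v=q_e^+(t)=\RD_2(t),\qquad f=q_{e-1}^+(t)=\RU_1(t).
\]
Then $f\ge v+1$ and $-2^p\le v\le2^p-2$. In particular, $v$ and $v+1$ lie in $\F$.

Let $u$ consist of $G+1$ copies of $t$, four copies of $-b/4$, and two entries with total $-Gv$. For these two entries take $-Gv$ and $0$ if $t>0$, and $-G(v+2)$ and $2G$ if $t<0$. All $G+7$ entries lie in $\F$ and have magnitude at most $a$. Apart from the copies of $t$, they are even integers.

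The vector $(b,u)$ is aligned by $q_e^+$, so $T(b,u)=v$. In $(a,u)$ the grid is $\mathbb{Z}$, and each copy of $t$ becomes $f$. This is clear if $t$ is an integer. If it is not, then $|t|<2^{p-1}$, so every negative entry of $u$ has magnitude less than $b/2$ and the rule in use is $q_{e-1}^+$. Hence
\[
T(a,u)=-G+(G+1)f-Gv\ge v+1.
\]
This gives $S(a,u)\ge v+1>v=S(b,u)$, a contradiction.

Thus $q_e^+=\RU_{\delta_e}$ for all $e$, and mirroring gives $q_e^-=\RD_{\delta_e}$. Finally, $S(2^e,-2^e,t)=q_e^0(t)$, so $q_e^0$ is nondecreasing.
\end{proof}

With $q_e^0=\RU_{\delta_e}$, the rule is to round up if some addend of largest exponent is positive, and down otherwise. The exponent and the direction can both be read from the maximum of the integers $2E(x_i)+[x_i>0]$ over the nonzero addends, where the bracket is $1$ if the condition holds and $0$ if not. The exponent comparison thus grows by a single bit. The choice $q_e^0=\RZ_{\delta_e}$ instead gives $T(-x)=-T(x)$.

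Since $\pm M(x)$ lie on the grid, no aligned addend exceeds $M(x)$ in magnitude. The accumulator of a truncating adder is therefore wide enough. The usual error bound for truncation also holds:
\[
\Bigl|T(x)-\sum_ix_i\Bigr|\le(n-1)\delta_{e(x)}.
\]

The construction extends to inner products whose terms are not normalized.

\begin{corollary}
Compute $z+\sum_iu_iv_i$ from exact products by sign-directed alignment, with a standard mode for $q_e^0$. Assign to each nonzero product the exponent $E(u_i)+E(v_i)$. If one input is changed so that the exact value increases, the computed value does not decrease.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:sign}(i) applies to real addends with any assigned exponents, provided $x\le y$ and~\eqref{eq:exps} hold. Here exactly one addend changes, and it increases. If it was positive, the changed input has grown in magnitude, so the assigned exponent has not decreased. If it is still negative, that input has shrunk in magnitude, so the assigned exponent has not increased. This gives~\eqref{eq:exps}.
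\end{proof}

\subsection{The model with gradual precision growth}

The model of~\cite[Sec.~3.1]{mik} is sequential. The operation $\flr(s+t)$ rounds $s+t$ to a working precision that starts at $p$. This precision increases by one whenever $|s+t|$ reaches the next power of two above $\max(|s|,|t|)$, and the increase is kept in later additions.

Suppose the addends are nonnegative, the largest comes first, and the mode is RZ or RD. Then the last place of the partial sum never moves, and the model agrees with Definition~\ref{def:adder} for $g=0$. In general the two models differ, so we record separately that the bound $n\ge4$ can be lowered in the sequential one.

\begin{theorem}\label{thm:flr}
Let $p\ge4$ and use RN. Recursive summation with $\flr$ is non-monotonic for every $n\ge3$, with or without a final rounding to precision $p$, even on nonnegative addends.
\end{theorem}

\begin{proof}
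Take $x_2=1$ and $x_3=11/4$. If $x_1=2^p-1$, the first addition returns $2^p$ and raises the precision to $p+1$. The second returns $2^p+3$, which the final rounding takes to $2^p+4$.

If $x_1=2^p$, the first addition is a tie and returns $2^p$ at precision $p$. The second returns $2^p+2$, which the final rounding leaves unchanged. Further zero addends have no effect.
\end{proof}

In particular, the assertion in~\cite[Thm.~3.2]{mik} that the final rounding makes three-term sums monotonic does not hold for RN when $p\ge4$.

\section{Numerical examples}\label{sec:examples}

Table~\ref{tab:ex} lists the counterexamples $u_{G+2,G-1}$ for $p=24$ and $A=R=\RZ$. By Theorem~\ref{thm:modes}, they have the fewest possible addends in our model. The rows correspond to the V100, A100, and H100, with $a$ or $b$ supplied as the binary32 input and the other addends as products $1\cdot1$ and $3\cdot1$. The values follow from the models by exact calculation. We have not run them on hardware.

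\begin{table}[t]
\centering
\caption{Results with final rounding RZ as the largest addend rises from $a$ to $b$. Truncating and sign-directed alignment agree at $a$.}
\label{tab:ex}
\begin{tabular}{clccc}
\toprule
 & & & \multicolumn{2}{c}{Result at $b$}\\
$g$ & Other addends & Result at $a$ & Trunc. & Sign-dir.\\
\midrule
0 & $1,1,1$ & $2^{24}+2$ & $2^{24}$ & $2^{24}+6$\\
1 & $3,1,1,1$ & $2^{25}+4$ & $2^{25}$ & $2^{25}+8$\\
2 & $3,3,3,1,1,1$ & $2^{26}+8$ & $2^{26}$ & $2^{26}+16$\\
\bottomrule
\end{tabular}
\end{table}

An example in~\cite[Sec.~5.1]{mik} takes the square root of the difference of two eight-term sums. Each sum contains seven ones, and the remaining addends are $2^{24}$ and $2^{24}-2$, so the exact difference is $2$. With $R=\RZ$ and $g=0$, truncating alignment gives $-4$. Sign-directed alignment gives $10$, which is inaccurate but has the right sign. Truncation with $g=3$, the value given by Corollary~\ref{cor:bits}, gives $2$.

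\section{Discussion}

\subsection{Scope of the results}

The impossibility theorems concern a single alignment stage, in which each addend is rounded faithfully on its own and the output stage receives only the total and, at most, the largest magnitude. Designs that pass sticky bits to the output stage, or that align in several stages, need their own analysis. The positive results extend to trees of monotonic adders, because a composition of monotonic maps is monotonic.

\subsection{Possible solutions}

The first remedy is to use $\lceil\log_2(n-2)\rceil$ extra bits and truncate at both stages. By Theorem~\ref{thm:main}, no order-independent magnitude-aligned adder manages with fewer. For the three binary16 configurations in Table~\ref{tab:hw}, this is two more bits than they have.

The second is sign-directed alignment, which needs no extra alignment bits for any $n$. It requires a sticky bit and a conditional increment for each addend. Its drawback is bias: whenever $e^+(x)\ne e^-(x)$, all the alignment errors have the same direction and cannot cancel. Theorem~\ref{thm:sign}(ii) shows that, for $p\ge3$ and $n\ge2^g+8$, no monotonic sign-aware adder avoids this.

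A third remedy keeps rounding to nearest. It leaves Definition~\ref{def:adder} by spreading the change of grid over a whole binade.

\begin{theorem}
Let $g\ge1$, let $0\le\ell\le p-1$ be an integer, and let $n\le2^{g+\ell}+1$. Put $T(0)=0$, and for $x\ne0$ and $e=e(x)$ put
\begin{align*}
\theta&=2^{-\ell}\bigl\lfloor2^\ell(2^{-e}M(x)-1)\bigr\rfloor,\\
T(x)&=(1-\theta)\sum_i\RN_{\delta_e}(x_i)+\theta\sum_i\RN_{2\delta_e}(x_i).
\end{align*}
Then $T$ is monotonic and order-independent, and $T(-x)=-T(x)$.
\end{theorem}

\begin{proof}
Only monotonicity needs proof. Vary one addend $t$, and let $\mu$ be the largest magnitude of the others. If $\mu=0$, then $T=t$, so assume $\mu>0$. On $[-\mu,\mu]$ the values of $e$ and $\theta$ are constant, and $T$ is nondecreasing in $t$. By symmetry it remains to treat a step from $t\ge\mu$ to its successor $t+G\delta_e$.

We may evaluate both sums with the same $e$, since the formula with parameters $(e,\theta=1)$ agrees with that for $(e+1,\theta=0)$. The step increases $\theta$ by at most $2^{-\ell}$, because $\ell\le p-1$. The varied addend lies on both grids before and after the step, so its contribution grows by $G\delta_e$. The two roundings of any other addend differ by at most $\delta_e$. Hence $T$ changes by at least $G\delta_e-(n-1)2^{-\ell}\delta_e\ge0$.
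\end{proof}

We have not synthesized these designs, and we make no claim about their area or latency.

\section{Conclusion}

For adders that round each addend faithfully using only its value, its position, and the largest magnitude, we have determined exactly when monotonicity is attainable. With $g$ extra bits the limit is $2^g+2$ terms if order independence is required, and $\max(3,2^{g+1})$ terms otherwise. Truncation at both stages attains the first limit, and it is the only pair of standard modes that does.

The limits disappear when the alignment knows the sign of an addend of largest exponent. Monotonicity, order independence, and a short accumulator are therefore compatible for any number of terms. A standard for reduction operations could require the first two without forcing exact accumulation.

\end{document}
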